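# The Exact Price of Sparse Regularization in Diffusion Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse diffusion LMS improves on standard diffusion when the unknown vector is sparse, and can do much worse when it is not. This article determines how small that penalty can be made by the choice of the regularizer, convex or not, for white regressors and in the small step-size limit. Suppose a regularizer divides the steady-state mean-square deviation (MSD) by $G$ at a single vector and does not slow convergence. Then its worst-case MSD is at least
$$\frac1G+\frac12\ln(2G-1)$$
times that of standard diffusion, for every filter length and every connected network. For long filters the bound is attained by an explicit rule of LMS complexity, which delivers the gain on all sufficiently sparse vectors at once. We obtain matching bounds for every prescribed slowdown as well, and thus the exact trade-off among gain, loss and speed. Convex regularizers lose a factor of at least $G+1/G-1$.

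## I. Introduction

We study a network of $N$ nodes that estimate a vector $w^o\in\mathbb R^M$ from streaming data. At time $i$, node $k$ observes a scalar $d_k(i)$ and a row regressor $u_{k,i}$, and it communicates only with its neighbors. Diffusion LMS [2] solves this problem by alternating local gradient steps with local averaging.

Di Lorenzo and Sayed [1] added a regularizer to the gradient step in order to exploit sparsity. Their scheme builds on the stand-alone filters of Chen, Gu and Hero [3]; a related one appears in [4]. They gave conditions under which it outperforms standard diffusion, and they observed that the advantage turns into a loss when $w^o$ is not sparse. The remedy in [1] and [3] is to adapt the regularization weight using a known bound on the regularizer at $w^o$. In the tracking experiment of [1], this bound is reset whenever $w^o$ changes. Other works refine the analysis of particular attractors [5], [6], tune their parameters online [7], or give upper bounds for nonsmooth diffusion [8], [9].

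These works leave open how much must be lost on other vectors in return for a given gain on sparse ones. We know of no earlier lower bound on this loss that applies to all regularizers.

The closest results are statistical. An estimator of a scalar normal mean that does very well at one point pays a logarithmic price elsewhere [10], [11]. That price disappears in high dimension, because of the Stein effect [12]. Limitations are also known for the Laplace prior [13] and for convex penalties in batch regression [14], [15], and they are specific to those classes. The obstruction found here comes from the convergence speed. It holds in every dimension and without convexity.

The contributions are: (a) a lower bound on the worst-case MSD of any regularizer, in terms of its best-case MSD and its speed; (b) a regularizer that attains the bound and needs no bound on $w^o$; and (c) a proof that convex and entrywise regularizers, the two types used in [1], pay a polynomial price where a logarithmic one is possible.

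The lower bound follows the cumulants of the steady-state law under a Gaussian random tilt, an idea related to Eldan's stochastic localization [16]. The construction is analyzed with Stein's identity [12] and the integrated Bakry–Émery criterion [17].

Section II sets up the model. Section III states the results, Section IV evaluates them, and Section V concludes. Proofs are in the appendices.

**Notation:** $\|\cdot\|$ is the Euclidean norm of a vector and the Frobenius norm of a matrix. The Laplacian is $\Delta$. The letter $K$ denotes constants that may change from line to line.

## II. Regularized Estimation Over Adaptive Networks

### A. Diffusion Strategy

The data obey $d_k(i)=u_{k,i}w^o+v_k(i)$. The adapt-then-combine (ATC) strategy of [1] is
$$
\begin{aligned}
\psi_{k,i}&=w_{k,i-1}+\mu_k\sum_l c_{l,k}u_{l,i}^T[d_l(i)-u_{l,i}w_{k,i-1}]-\mu_k\gamma\nabla f(w_{k,i-1}),\\
w_{k,i}&=\sum_l a_{l,k}\psi_{l,i}.
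\end{aligned}\tag{1}
$$
The matrices $A$ and $C$ are nonnegative with positive diagonals, $A^T\mathbb 1=C\mathbb 1=\mathbb 1$, and $A$ is irreducible. Let $p$ be the positive vector with $Ap=p$ and $\mathbb 1^Tp=1$.

**Assumption 1 (White data).** *The variables $u_{k,i}\sim\mathcal N(0,\sigma_{u,k}^2I_M)$ and $v_k(i)\sim\mathcal N(0,\sigma_{v,k}^2)$ are all independent and have positive variances.*

The simulations in [1] use such regressors. Write $\mu_k=\mu m_k$ with fixed $m_k>0$, and set
$$
\bar m=\sum_kp_km_k,\quad b_l=\sum_kc_{l,k}p_km_k,\quad h=\sum_lb_l\sigma_{u,l}^2,\quad \varepsilon^2=\frac{\mu}{2h}\sum_lb_l^2\sigma_{u,l}^2\sigma_{v,l}^2 .
$$
To first order in $\mu$, standard diffusion has MSD $M\varepsilon^2$ and a time constant of $1/(\mu h)$ iterations. These are our units of error and time.

### B. Admissible Regularizers

**Assumption 2 (Small step-sizes).** *We let $\mu\to0$ with*
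$$\gamma f(w)=\frac{h\varepsilon^2}{\bar m}F(w/\varepsilon),$$
*where $F$ is fixed and **admissible**, meaning smooth with bounded gradient and bounded Hessian.*

Thus the regularizer keeps its shape on the scale of the steady-state error. It need not be convex, symmetric or separable. The zero-attracting (ZA) and reweighted (RZA) penalties of [1] are admissible once their corners are rounded, however slightly. None of our lower bounds depends on the size of the derivatives of $F$.

For $\theta=w^o/\varepsilon$, define $U_\theta(z)=\frac12\|z-\theta\|^2+F(z)$ and consider
$$dz_t=-\nabla U_\theta(z_t)\,dt+\sqrt2\,dW_t,\tag{2}$$
where $W$ is a standard Brownian motion. The stationary law is $\pi_\theta\propto e^{-U_\theta}$, and $\mathbb E_\theta$ denotes expectation under it. Put
$$r_F(\theta)=\frac1M\mathbb E_\theta\|z-\theta\|^2 .$$
The following is a standard diffusion approximation, stated with the uniformity that we need.

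**Lemma 1 (Small step-size limit).** *Under Assumptions 1 and 2, the following hold at every node $k$.*

*(a) Fix $\theta$, $z_0$ and $t$. Let $w^o=\varepsilon\theta$ and start all nodes at $\varepsilon z_0$. Then the first two moments of $w_{k,\lfloor t/(\mu h)\rfloor}/\varepsilon$ converge to those of $z_t$.*

*(b) For any deterministic initialization,*
$$\lim_{\mu\to0}\ \sup_{w^o}\ \limsup_{i\to\infty}\left|\frac{\mathbb E\|w^o-w_{k,i}\|^2}{M\varepsilon^2}-r_F(w^o/\varepsilon)\right|=0 .$$

*Proof.* See Appendix A. ∎

### C. Performance Measures

We use three figures of merit.

- $F$ has **gain** $G$ at $\theta$ if $r_F(\theta)\le1/G$.
- Its **loss** is $L(F)=\sup_\theta r_F(\theta)$.
- Its **time constant** $\tau(F)$ is the infimum of all $\tau$ such that, for every $\theta$ and $z_0$, the learning curves $\mathbb Ez_t$ and $\mathbb E\|z_t-\theta\|^2$ are within $O(e^{-t/\tau})$ of their stationary values. The implied constant may depend on $\theta$ and $z_0$.

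Standard diffusion has $r_0\equiv1$ and $\tau(0)=1$.

**Remark 1.** Speed cannot be left out of the comparison. Substituting $z-\theta=\nabla U_\theta-\nabla F$ and integrating by parts gives
$$r_F(\theta)=1+\frac1M\mathbb E_\theta\big[\|\nabla F\|^2-\Delta F\big]=1+\frac1M\mathbb E_\theta\big[e^{F}\Delta e^{-F}\big].\tag{3}$$
Hence $r_F<1$ everywhere when $e^{-F}$ is strictly superharmonic, in analogy with [12]. An example for $M\ge3$ is $F(z)=\frac{M-2}{2}\ln(1+\|z\|^2)$. The results below show that every such regularizer slows the network.

## III. Limits of Mean-Square Performance

For $G>1$, $\tau\ge1$ and $1/G\le\nu<1$, define
$$x_\tau(\nu)=\int_{1/G}^{\nu}\Big(\frac{\tau-a}{\tau-\nu}\Big)^2\frac{da}{a(2\tau-a)}=\frac{\Phi(\nu)-\Phi(1/G)}{(\tau-\nu)^2},\qquad \Phi(a)=\frac\tau2\ln\frac{a}{2\tau-a}-a,\tag{4}$$
and
$$\boxed{\ \Lambda(G,\tau)=\sup_{1/G\le\nu<1}\big\{\nu+(1-\nu)^2x_\tau(\nu)\big\}.\ }\tag{5}$$
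Note that $\Lambda\ge1$, and that $x_\tau$ and $\Lambda$ are nonincreasing in $\tau$.

### A. Lower Bound

**Theorem 1 (Unavoidable loss).** *Let $M\ge1$ and let $F$ be admissible, with $\tau(F)\le\tau<\infty$ and gain $G>1$ at some vector. Then $\tau\ge1$ and*
$$L(F)\ge\Lambda(G,\tau).$$

*Proof.* See Appendix B. ∎

### B. Optimal Adaptation of the Regularization Parameter

Theorem 1 assumes a gain at only one vector. For long filters, the same price buys that gain at all sufficiently sparse vectors.

**Theorem 2 (Attainability).** *For all $G>1$, $\tau\ge1$ and $\delta>0$, there exist $s>0$ and $M_0$ such that, for every $M\ge M_0$, some admissible $F$ satisfies*
$$\tau(F)\le\tau+\delta,\qquad L(F)\le\Lambda(G,\tau)+\delta,\qquad \sup_{\|\theta\|_0\le sM}r_F(\theta)\le\frac1G+\delta .$$

*Proof.* See Appendix C. ∎

The positions and sizes of the nonzero entries are unrestricted. To describe the regularizer, fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For a large constant $B$, let
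$$\omega(a)=\chi\Big(\frac{\ln|a|}{\ln B}\Big),\qquad \rho(a)=2\int_0^{|a|}y\,\omega(y)\,dy,\qquad q(z)=\frac1M\sum_{j=1}^M\rho(z_j),$$
with $\omega(0)=1$. Thus $q$ is the average energy of the entries, with the contribution of each entry capped. The regularizer is
$$F(z)=\frac M2\int_0^{q(z)}\kappa(y)\,dy.\tag{6}$$
The function $\kappa$ falls from $G-1$ to $0$. It is a slight smoothing of the curve
$$q=\nu+\nu^2x_{\tau+\delta/2}(\nu),\qquad \kappa=\frac1\nu-1,\qquad \frac1G\le\nu\le1,$$
extended by constants on both sides. Recursion (1) then takes the following form.

> **ATC sparse diffusion LMS with optimal regularization.** For each $i\ge0$ and each node $k$, with $\omega$ applied entrywise, compute
> $$\begin{aligned}
> \gamma_{k,i}&=(h/\bar m)\,\kappa\big(q(w_{k,i-1}/\varepsilon)\big),\\
> \psi_{k,i}&=w_{k,i-1}+\mu_k\sum_lc_{l,k}u_{l,i}^T[d_l(i)-u_{l,i}w_{k,i-1}]-\mu_k\gamma_{k,i}\,\mathrm{diag}\{\omega(w_{k,i-1}/\varepsilon)\}\,w_{k,i-1},\\
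> w_{k,i}&=\sum_la_{l,k}\psi_{l,i}.
> \end{aligned}$$

**Remark 2.** The regularization costs $O(M)$ operations per node and no extra communication. It uses the scalars $h/\bar m$ and $\varepsilon$, but no information about $w^o$. The rule of [1] raises the weight when the estimate looks less sparse. The rule above lowers it, as quickly as the speed constraint permits.

### C. Comparison with Unregularized Diffusion

A regularized filter with time constant $\tau$ can also be compared with standard diffusion at step-size $\mu/\tau$, which is equally fast and has MSD $M\varepsilon^2/\tau$. By Theorems 1 and 2, the optimal loss for gain $G$, both measured against this competitor, is
$$L^\star(G)=\inf_{\tau\ge1}\tau\Lambda(\tau G,\tau).$$

**Corollary 1 (Logarithmic price).**

*(a) At equal step-size and equal speed,*
$$\boxed{\ \Lambda(G,1)=\frac1G+\frac12\ln(2G-1).\ }$$

*(b) The loss can be traded for speed: $\Lambda(G,\tau)=1$ if $\tau\ge\max\{3,\frac12\ln G\}$. For $G>e$, the equality $\Lambda(G,\tau)=1$ requires $\tau\ge\frac12\ln(G/\ln G)-\frac12$.*

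*(c) Retuning the step-size does not remove the loss: $L^\star(G)>1$ for every $G>1$. For $G>e$,*
$$-1\le L^\star(G)-\tfrac12\ln(G/\ln G)\le4 .$$

*Proof.* See Appendix D. ∎

In particular, no admissible regularizer dominates the equally fast standard diffusion filter.

### D. Comparison with Convex and Entrywise Regularizers

**Proposition 1 (Polynomial price).** *Let $F$ be admissible with gain $G>1$ at some vector.*

*(a) If $F$ is convex, then $L(F)\ge G+1/G-1$.*

*(b) If $F(z)=\sum_jF_1(z_j)$ and $\tau(F)\le\tau$, then $L(F)\ge\frac1{80}\sqrt{G/\tau}$.*

*Proof.* See Appendix D. ∎

Part (a) covers the rounded ZA penalty, and part (b) covers the rounded RZA penalty. A logarithmic price therefore cannot be reached with either type.

## IV. Numerical Examples

The table evaluates Corollary 1(a) and Proposition 1(a). Its entries are values of the formulas, not simulation results.

| Gain | Optimal loss at $\tau=1$ | Lower bound for convex $F$ |
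|---|---|---|
| 3.01 dB | 0.21 dB | 1.76 dB |
| 10 dB | 1.97 dB | 9.59 dB |
| 20 dB | 4.24 dB | 19.96 dB |
| 30 dB | 5.80 dB | 30.00 dB |

Small gains are almost free, since $\Lambda(1+a,1)=1+a^3/3+O(a^4)$. The middle column is a lower bound for every $M$ and is approached as $M\to\infty$. We have not optimized $M_0$ or $s$ in Theorem 2.

## V. Conclusion

We determined the trade-off among gain on sparse vectors, worst-case loss and convergence speed for regularized diffusion LMS with white regressors and small step-sizes. The necessary loss is logarithmic in the gain and does not depend on the network. For long filters, a nonconvex rule that adapts a single weight attains it. The results do not address colored regressors, large step-sizes, or algorithms that keep state beyond the estimates in (1).

## Appendix A: Proof of Lemma 1

Let $y_{k,i}=(w_{k,i}-w^o)/\varepsilon$ and $h_k=m_k\sum_lc_{l,k}\sigma_{u,l}^2>0$. Then (1) reads
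$$y_{k,i}=\sum_la_{l,k}\Big[(1-\mu h_l)y_{l,i-1}-\mu h\frac{m_l}{\bar m}\nabla F(\theta+y_{l,i-1})+e_{l,i}\Big],\tag{7}$$
with martingale differences
$$e_{k,i}=\mu m_k\sum_lc_{l,k}\big[u_{l,i}^Tv_l(i)/\varepsilon-(u_{l,i}^Tu_{l,i}-\sigma_{u,l}^2I)y_{k,i-1}\big].$$

*Moments.* By Jensen's inequality, the combination step does not increase the norm $\|y\|_p^2=\sum_kp_k\|y_k\|^2$. Given the past, the fourth moment of $\|e_i\|_p$ is at most $K(\mu^2+\mu^4\|y_{i-1}\|_p^4)$. For centered $e$ and fixed $x$,
$$\mathbb E\|x+e\|_p^4\le\|x\|_p^4+8\|x\|_p^2\,\mathbb E\|e\|_p^2+3\,\mathbb E\|e\|_p^4 .$$
Since $\nabla F$ is bounded, for small $\mu$ we obtain
$$\mathbb E\|y_i\|_p^4\le(1-\mu/K)\,\mathbb E\|y_{i-1}\|_p^4+K\mu ,$$
with $K$ independent of $\theta$. The fourth moments are therefore bounded for all $i$ in case (a). In case (b) they are bounded for all large $i$, by a constant independent of $\theta$ and $\mu$.

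*Agreement.* At these times, the bracket in (7) differs from $y_{l,i-1}$ by $O(\sqrt\mu)$ in $L^2$. The matrices $(A^T)^j-\mathbb 1p^T$ decay geometrically. Hence $\bar y_i=\sum_kp_ky_{k,i}$ satisfies $\mathbb E\|y_{k,i}-\bar y_i\|^2=O(\mu)$, again for all $i$ in (a) and all large $i$ in (b).

*Limit.* Since $\sum_kp_kh_k=h$ and $\nabla F$ is Lipschitz,
$$\bar y_i=\bar y_{i-1}-\mu h[\bar y_{i-1}+\nabla F(\theta+\bar y_{i-1})]+\sum_kp_ke_{k,i}+O_{L^2}(\mu^{3/2}).$$
The noise term has conditional covariance $2\mu hI+O(\mu^2\|y_{i-1}\|_p^2)$ and fourth moment $O(\mu^2)$. By the martingale functional central limit theorem [18, Ch. 7], its partial sums converge to $\sqrt2W$ on the time scale $t=\mu hi$. Gronwall's inequality then gives weak convergence of $\theta+\bar y$ to (2). The fourth-moment bound gives (a).

Suppose (b) fails along $\mu_n\to0$, vectors $\theta_n$ and times $i_n$. We may take $i_n$ so large that the bounds above hold during the preceding $n/(\mu_nh)$ steps. By the Arzelà–Ascoli theorem, a subsequence of $F(\theta_n+\cdot)-F(\theta_n)$ converges locally in $C^1$ to some $F_\infty$ with bounded Lipschitz gradient.

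Along a further subsequence, for each integer $j\ge0$, the law of $\bar y$ at time $i_n-\lfloor j/(\mu_nh)\rfloor$ converges to a law $\eta_j$ with fourth moment at most $K$. The argument for (a) gives $\eta_0=\eta_jP_j$, where $P_t$ is the semigroup of (2) with potential $\frac12\|y\|^2+F_\infty(y)$.

This diffusion is nondegenerate and has the Lyapunov function $1+\|y\|^2$. By [19, Thm. 6.1], $P_t(y,\cdot)$ is within $K(1+\|y\|^2)e^{-t/K}$ of the stationary law in total variation. Letting $j\to\infty$ shows that $\eta_0$ is the stationary law. Both $\mathbb E\|y_{k,i_n}\|^2$ and $Mr_F(\theta_n)$ converge to its second moment, which is a contradiction. ∎

## Appendix B: Proof of Theorem 1

We first relate the time constant to the Poincaré inequality
$$\mathrm{Var}_\theta\,g\le\tau\,\mathbb E_\theta\|\nabla g\|^2.\tag{8}$$

**Lemma 2.** *(a) If $\tau(F)\le\tau$, then (8) holds for all $\theta$ and all $g$ in the span of $1,z_1,\dots,z_M,\|z\|^2$.*

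*(b) If (8) holds for all $\theta$ and all $g\in C_c^\infty$, then $\tau(F)\le\tau$.*

*Proof.* Let $\mathcal L=\Delta-\nabla U_\theta\cdot\nabla$ and $P_t=e^{t\mathcal L}$. On $L^2(\pi_\theta)$, the operator $-\mathcal L$ is unitarily equivalent to $-\Delta+\frac14\|\nabla U_\theta\|^2-\frac12\Delta U_\theta$. This potential is continuous and tends to infinity. Therefore $C_c^\infty$ is a core and the spectrum is discrete [20, Thms. X.28 and XIII.67].

(a) Take a centered $g\ne0$ in the span. Let $\lambda$ be the smallest eigenvalue on whose eigenspace $g$ has a nonzero projection. Then $e^{\lambda t}P_tg$ converges to this projection in $L^2$, and almost everywhere along a sequence. If $\lambda<1/\tau$, the definition of $\tau(F)$ forces the pointwise limit to be zero. Hence $\lambda\ge1/\tau$, which gives (8).

(b) For centered $g$, we have $\|P_tg\|_{L^2}\le e^{-t/\tau}\|g\|_{L^2}$. Since $\nabla^2U_\theta$ is bounded below, Wang's Harnack inequality [21] gives
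$$(P_1g(z))^2\le e^{K\|z-z'\|^2}P_1(g^2)(z').$$
Divide by the exponential and integrate $z'$ against $\pi_\theta$ to get $|P_1g(z)|\le K(z)\|g\|_{L^2}$. Applying this to $P_{t-1}g$ proves the claim. ∎

**Step 1: random tilts.** Let $r_F(\theta_0)\le1/G$, and define
$$H(\theta)=\ln\int e^{\theta\cdot z-\|z\|^2/2-F(z)}dz .$$
The derivatives of $H$ are the cumulants of $\pi_\theta$. Write $\bar z=\nabla H$ for the mean, $\Sigma=\nabla^2H$ for the covariance, and $y=z-\bar z$. Then
$$\Delta H=\mathrm{Tr}\,\Sigma,\qquad\nabla\Delta H=\mathbb E_\theta\big[y\|y\|^2\big],\qquad\Delta^2H=\mathrm{Var}_\theta\|y\|^2-2\|\Sigma\|^2.\tag{9}$$
Since $F$ is Lipschitz, every moment of $z-\theta$ is bounded uniformly in $\theta$. This justifies the differentiations and integrations by parts below.

Take $\theta=\theta_0+\xi$ with $\xi\sim\mathcal N(0,xI_M)$, and let $\langle\cdot\rangle$ denote the average over $\xi$. Set
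$$\nu(x)=\frac1M\langle\mathrm{Tr}\,\Sigma\rangle>0 .$$
Then $\nu(0)\le1/G$, and the heat equation gives $\langle\Delta^2H\rangle=2M\nu'$. Gaussian integration by parts gives
$$
\begin{aligned}
\langle\xi\cdot(\theta-\bar z)\rangle&=Mx(1-\nu),\\
\langle\xi\cdot\nabla\Delta H\rangle&=2Mx\nu',\\
\langle\xi^T\Sigma\xi\rangle&=M(x\nu+2x^2\nu').
\end{aligned}\tag{10}
$$
As $\theta-\bar z$ is bounded, the first identity shows that $\nu(x)\to1$ when $x\to\infty$. Applying (8) to linear functions gives $\nu\le\tau$, so $\tau\ge1$. The first identity and the Cauchy–Schwarz inequality also give
$$L(F)\ge\langle r_F\rangle=\nu+\frac1M\langle\|\theta-\bar z\|^2\rangle\ge\nu+x(1-\nu)^2.\tag{11}$$

**Step 2: the variance can only grow slowly.** Apply (8) to $g=\alpha\|y\|^2+\beta\,\xi\cdot y$, where $\alpha$ and $\beta$ depend only on $x$. Since $\mathbb E_\theta y=0$,
$$\alpha^2\mathrm{Var}_\theta\|y\|^2+2\alpha\beta\,\xi\cdot\nabla\Delta H+\beta^2\xi^T\Sigma\xi\le\tau\big(4\alpha^2\mathrm{Tr}\,\Sigma+\beta^2\|\xi\|^2\big).$$
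Average over $\xi$, and use (9), (10) and $\langle\|\Sigma\|^2\rangle\ge M\nu^2$. The terms containing $\nu'$ form a perfect square:
$$2\nu'(\alpha+\beta x)^2\le2\alpha^2\nu(2\tau-\nu)+\beta^2x(\tau-\nu).$$
Where $\nu<1$, choose $\alpha=1/(2\nu(2\tau-\nu))$ and $\beta=1/(\tau-\nu)$. The right side becomes $\alpha+\beta x$, and so
$$\nu'\left[\frac1{\nu(2\tau-\nu)}+\frac{2x}{\tau-\nu}\right]\le1 .$$
Since $\Phi'(a)=(\tau-a)^2/(a(2\tau-a))$, this is equivalent to
$$\frac{d}{dx}\Big[x(\tau-\nu(x))^2-\Phi(\nu(x))\Big]\ge0.\tag{12}$$

**Step 3: conclusion.** Fix $\nu_1\in[1/G,1)$, and let $x_1$ be the first point at which $\nu(x_1)=\nu_1$. Integrating (12) over $[0,x_1]$ gives
$$x_1(\tau-\nu_1)^2\ge\Phi(\nu_1)-\Phi(\nu(0))\ge\Phi(\nu_1)-\Phi(1/G).$$
Thus $x_1\ge x_\tau(\nu_1)$. Substitute this into (11) and take the supremum over $\nu_1$. ∎

## Appendix C: Proof of Theorem 2

**Step 1: choice of $\kappa$.** Put $\tau_1=\tau+\delta/2$ and $\lambda=1/(\tau+\delta)$, so that $\lambda<1/\tau_1<1$. The function $Q(\nu)=\nu+\nu^2x_{\tau_1}(\nu)$ is smooth on $[1/G,1]$. Define
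$$S_\lambda(q,\nu)=\frac{2(q-\nu)}{\nu(1-\lambda\nu)}+\frac2{2-\lambda\nu}.$$
From (4),
$$x_{\tau_1}'(\nu)=\frac1{\nu(2\tau_1-\nu)}+\frac{2x_{\tau_1}(\nu)}{\tau_1-\nu},\qquad\text{and hence}\qquad Q'(\nu)=S_{1/\tau_1}(Q(\nu),\nu)>0 .$$
Let $\nu_*$ be the inverse of $Q$, extended by $1/G$ on the left and by $1$ on the right. For $q\ge\nu$, the function $S_\lambda$ is strictly increasing in $\lambda$. By compactness, there is $c_0>0$ such that $\nu_*'(q)S_\lambda(q,\nu_*(q))\le1-2c_0$ on $[1/G,Q(1)]$.

Let $\nu(q)$ be the convolution of $\nu_*$ with a smooth probability density supported in $[0,\sigma]$. Set $q_1=Q(1)+\sigma$ and
$$\kappa=\frac1\nu-1,\qquad R(q)=1-\kappa+\kappa^2q=\nu+(1-\nu)^2\frac{q-\nu}{\nu^2}.$$
For a sufficiently small fixed $\sigma$, the following properties hold.

- **(P1)** $\nu$ is smooth and nondecreasing. It equals $1/G$ for $q\le1/G$ and $1$ for $q\ge q_1$. Moreover, $\nu(q)\le\nu_*(q)<q$ for $q>1/G$.
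- **(P2)** $\nu'(q)S_\lambda(q,\nu(q))\le1-c_0$ for all $q\geq 0$.
- **(P3)** $R\le\Lambda(G,\tau)+\delta/2$ everywhere, and $R\le1/G$ on $[0,1/G]$.

For (P2), write $\nu'(q)$ as an average of $\nu_*'(q')$ over $q'\in[q-\sigma,q]$, and use $S_\lambda(q,\nu(q))=S_\lambda(q',\nu_*(q'))+O(\sigma)$. For (P3), replacing $\nu$ by $\nu_*$ changes $R$ by $O(\sigma)$. On $[1/G,Q(1)]$ the result is $\nu_*+(1-\nu_*)^2x_{\tau_1}(\nu_*)\le\Lambda(G,\tau)$, and elsewhere it is at most $1$.

**Step 2: basic estimates.** Define $F$ by (6), and put
$$\zeta=\frac1{\ln B}+\frac1{\sqrt M}+sB^4 .$$
From now on, constants depend only on $G,\tau,\delta$ and the fixed functions $\chi,\nu$. They do not depend on $M,B,s$ or $\theta$. It suffices to prove the three claims when $\zeta$ is small, because we can then choose $B$, $s$ and $M_0$ in that order. We omit the subscript $\theta$.

Write $\omega_j=\omega(z_j)$, and let $n$ be the vector with entries $n_j=z_j\omega_j$. The definitions give
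$$z_j^2\omega_j\le\rho(z_j)\le\min\{z_j^2,B^4\},\qquad1-\omega_j\le\frac{\rho(z_j)}{B^2},\qquad(1+|z_j|)\,|\omega'(z_j)|=O(\zeta).$$
Consequently $\|n\|^2\le Mq$ and $\partial_jn_j=\omega_j+O(\zeta)$. With $c=-2\kappa'=2\nu'/\nu^2\ge0$, we have
$$\nabla q=\frac{2n}M,\qquad\nabla F=\kappa n,\qquad\nabla^2U=I+\kappa\,\mathrm{diag}\{\partial_jn_j\}-\frac cMnn^T.\tag{13}$$
Both $\kappa$ and $c$ vanish for $q\ge q_1$. Thus $F$ is admissible and $\nabla^2U$ has operator norm $O(1)$. On $\{q\le q_1\}$,
$$\frac{\mathrm{div}\,n}M=1+O(\zeta),\qquad\frac{\Delta U}M=\frac1\nu+O(\zeta),\qquad\|\nabla q\|=O(M^{-1/2}).\tag{14}$$

For a vector field $Z$, let $D(Z)=\nabla U\cdot Z-\mathrm{div}\,Z$. Integration by parts gives
$$\mathbb E[D(Z)g]=\mathbb E[Z\cdot\nabla g],\qquad\mathbb E[D(Z)^2]=\mathbb E\big[\mathrm{Tr}((\nabla Z)^2)+Z^T\nabla^2U\,Z\big].\tag{15}$$

**Step 3: the loss.** By (3), (13) and (14),
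$$r_F(\theta)\le\mathbb E\,R(q)+O(\zeta).\tag{16}$$
Property (P3) gives $L(F)\le\Lambda(G,\tau)+\delta$.

**Step 4: the gain.** Let $\theta$ have support $T$ with $|T|\le sM$. For $j\notin T$, we have $\partial_jU=z_j(1+\kappa\omega_j)$. The identities $\mathbb E[z_j\partial_jU]=1$ and $\mathbb E[z_j^3\partial_jU]=3\mathbb Ez_j^2$ give $\mathbb Ez_j^2\le1$ and $\mathbb Ez_j^4\le3$. In particular, $\mathbb E[z_j^2\,1\{|z_j|>B\}]\le3/B^2$.

Let $Z$ be $z$ with its entries in $T$ set to zero. We have $\omega_j=1$ and $\rho(z_j)=z_j^2$ when $|z_j|\le B$, and the entries in $T$ contribute at most $sB^4$ to $q$. Therefore
$$\mathbb E\left|\frac{D(Z)}M-\Big(\frac q{\nu(q)}-1\Big)\right|=O(\zeta).$$
Fix a smooth function $\varphi$ that vanishes for $q\le1/G$, is positive for $q>1/G$, and is constant for $q\ge q_1$. By (14) and (15), $\mathbb E[D(Z)\varphi(q)]=O(1)$. Hence
$$\mathbb E\Big[\Big(\frac q{\nu(q)}-1\Big)\varphi(q)\Big]=O(\zeta).$$
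Choose $q_2>1/G$ such that $R\le1/G+\delta/2$ on $[0,q_2]$. By (P1), the integrand is nonnegative, and it is bounded away from zero for $q\ge q_2$. Thus $\pi_\theta(q\ge q_2)=O(\zeta)$, and (16) gives $r_F(\theta)\le1/G+\delta$.

**Step 5: the speed.** Let $\theta$ be arbitrary and $g\in C_c^\infty$. Put
$$X=\nabla g,\qquad J=\nabla^2g,\qquad V=\sum_j\omega_jX_j^2,\qquad\mathcal E=\mathbb E\big[\|X\|^2+\|J\|^2\big],$$
and let $d=1/\nu-\lambda=1-\lambda+\kappa$. We claim that the negative rank-one term in (13) satisfies
$$\frac1M\mathbb E\big[c\,(n\cdot X)^2\big]\le(1-c_0)\,\mathbb E\big[dV+\|J\|^2\big]+O(\zeta)\mathcal E.\tag{17}$$

Granting the claim, use (15) with $Z=X$, together with (13) and $V\le\|X\|^2$. For small $\zeta$,
$$
\begin{aligned}
\mathbb E(\mathcal Lg)^2-\lambda\mathbb E\|X\|^2
&\ge\mathbb E\Big[\|J\|^2+(1-\lambda)\|X\|^2+\kappa V-\frac cM(n\cdot X)^2\Big]-O(\zeta)\mathcal E\\
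&\ge c_0(1-\lambda)\mathcal E-O(\zeta)\mathcal E\ \ge\ 0 .
\end{aligned}
$$
Since $C_c^\infty$ is a core, the inequality $\mathbb E(\mathcal Lg)^2\ge\lambda\mathbb E\|\nabla g\|^2$ extends to eigenfunctions. Every nonzero eigenvalue of $-\mathcal L$ is therefore at least $\lambda$. Thus (8) holds with constant $\tau+\delta$ for every $\theta$, and Lemma 2(b) gives $\tau(F)\le\tau+\delta$.

**Step 6: proof of (17).** Let $Y_j=\omega_jX_j$ and $\beta=\nu/(2-\lambda\nu)$, so that $0<\beta<\nu$. Decompose
$$n\cdot X=z\cdot Y=(z-\beta\nabla U)\cdot Y+\beta\,\mathrm{div}\,Y+\beta D(Y).$$
By the Cauchy–Schwarz inequality, the square of the first term is at most
$$V\sum_j\omega_j(z_j-\beta\partial_jU)^2\le MVP,\qquad P:=q-\frac{2\beta}M\,n\cdot\nabla U+\frac{\beta^2}M\|\nabla U\|^2\ge0 .$$
Next, $\|\nabla Y\|\le\|J\|+O(\zeta)\|X\|$ and $|\mathrm{div}\,Y|\le\sqrt M\|\nabla Y\|$. By (15), $\mathbb E[D(Y)^2]=O(\mathcal E)$. Therefore
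$$\frac{|n\cdot X|}{\sqrt M}\le\sqrt{PV}+\beta\|J\|+e,\qquad\mathbb Ee^2=O(\zeta^2)\mathcal E.\tag{18}$$

Define
$$P_0=q-2\beta+\frac{\beta^2}\nu=q-\nu+\frac{(\nu-\beta)^2}\nu .$$
This function of $q$ is positive on $[1/G,q_1]$, which contains the support of $c$. The choice of $\beta$ gives $P_0/d+\beta^2=\nu^2S_\lambda/2$. A second use of the Cauchy–Schwarz inequality, followed by (P2), yields on that interval
$$
\begin{aligned}
c\big(\sqrt{PV}+\beta\|J\|\big)^2&\le\nu'S_\lambda\Big(dV\frac P{P_0}+\|J\|^2\Big)\\
&\le(1-c_0)\big(dV+\|J\|^2\big)+a(q)V(P-P_0).
\end{aligned}\tag{19}
$$
Here $a=\nu'S_\lambda d/P_0$, extended by zero, is smooth and supported in $[1/G,q_1]$. The resulting inequality is trivial outside the interval.

It remains to bound the mean of the last term. By (14), on $\{q\le q_1\}$,
$$P-P_0=\frac{-2\beta D(n)+\beta^2D(\nabla U)}M+O(\zeta).\tag{20}$$
For $j=1,2$, the gradient of $\beta^ja(q)V$ vanishes outside $\{q\le q_1\}$ and has norm at most $K\|X\|(\|X\|+\|J\|)$. By (15),
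$$\big|\mathbb E[D(Z)\beta^ja(q)V]\big|\le K\sqrt{\mathcal E}\,\Big(\mathbb E\big[\|Z\|^2\|X\|^2\,1\{q\le q_1\}\big]\Big)^{1/2}.$$
For $Z=n$, the last expectation is $O(M)\mathcal E$. The same holds for $Z=\nabla U$. Indeed, by (15), the quantity $\Theta=\mathbb E[\|\nabla U\|^2\|X\|^2]$ satisfies
$$\Theta=\mathbb E[\Delta U\,\|X\|^2]+2\mathbb E[\nabla U\cdot JX]\le KM\mathcal E+2\sqrt{\Theta\mathcal E},$$
so $\Theta=O(M)\mathcal E$.

Hence (20) gives $\mathbb E[a(q)V(P-P_0)]=O(\zeta)\mathcal E$. The left side of (19) therefore has mean $O(\mathcal E)$, and including the remainder $e$ from (18) adds only $O(\zeta)\mathcal E$. This proves (17) and the theorem. ∎

## Appendix D: Proofs of Corollary 1 and Proposition 1

**Corollary 1(a).** For $\tau=1$, the expression in (5) equals $\frac1G+\frac12\ln\frac{\nu(2G-1)}{2-\nu}$. It increases to the stated value as $\nu\to1$.

**Corollary 1(b).** The integral in (4) gives
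$$\frac{\ln(G\nu)}{2\tau}\le x_\tau(\nu)\le\frac{\ln(G\nu)}{2\tau(1-\nu/\tau)^3}.\tag{21}$$
We have $\Lambda=1$ exactly when $(1-\nu)x_\tau(\nu)\le1$ for all $\nu$. For $\tau\ge3$, we have $(1-\nu/\tau)^3\ge1-\nu$, which proves sufficiency. For necessity, put $\ell=\ln G$ and take $\nu=1/\ell$. Then $2\tau\ge(1-1/\ell)\ln(G/\ell)\ge\ln(G/\ell)-1$.

**Corollary 1(c).** The function $\tau\Lambda(\tau G,\tau)$ is at least $\tau$ and is lower semicontinuous at $\tau=1$. Its value there exceeds $1$, because the formula in (a) equals $1$ at $G=1$ and has derivative $(G-1)^2/(G^2(2G-1))$. Hence $L^\star(G)>1$.

Now let $G>e$ and use (21) with $\tau G$ in place of $G$. The choice $\nu=1/(\tau\ell)$ gives
$$\tau\Lambda(\tau G,\tau)\ge\tfrac12(1-1/\ell)^2\ln(G/\ell)\ge\tfrac12\ln(G/\ell)-1 .$$
The choice $\tau=3$ gives $L^\star\le3+\frac12\sup_\nu(1-\nu)\ln(3G\nu)$. Since $\ln(3G/\ell)\ge\ell/2$,
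$$(1-\nu)\ln(3G\nu)\le\ln(3G/\ell)-\ell\nu/2+\max\{0,\ln(\ell\nu)\}\le\ln(3G/\ell).$$
This proves the upper bound. ∎

**Proposition 1(a).** Let $\Gamma=\sup\|\nabla F\|$ and $r=r_F(\theta_0)\le1/G$. Integration by parts gives
$$M=\mathbb E_{\theta_0}[(z-\theta_0)\cdot\nabla U_{\theta_0}]\le Mr+\Gamma\sqrt{Mr}.$$
Thus $\Gamma^2/M\ge(1-r)^2/r\ge G+1/G-2$.

Choose points $z^{(n)}$ and a unit vector $b$ with $\nabla F(z^{(n)})\to\Gamma b$. Monotonicity of $\nabla F$ gives $\liminf_{t\to\infty}b\cdot\nabla F(y+tb)\ge b\cdot\nabla F(z^{(n)})$ for all $y$ and $n$. Hence $\nabla F(y+tb)\to\Gamma b$ for every $y$. By dominated convergence, the law of $z-tb$ under $\pi_{tb}$ converges with its moments to $\mathcal N(-\Gamma b,I)$. Therefore $L(F)\ge1+\Gamma^2/M$.

**Proposition 1(b).** The coordinates of (2) decouple. So $L(F)=L(F_1)$, and $F_1$ has gain $G$ at some point. We may thus take $M=1$ and translate that point to $0$.

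By Sturm's oscillation theorem, the first nonconstant eigenfunction of $\mathcal L$ changes sign exactly once. Being centered, it is not orthogonal to $z$. The proof of Lemma 2(a) then shows that its eigenvalue is at least $1/\tau$, so (8) holds for all Lipschitz $g$.

Let $a=(G/(100\tau))^{1/4}$. We must show $L(F)\ge a^2/8$. Theorem 1 gives $L(F)\ge1$ and $\tau\ge1$, so we may assume $a\ge2$.

Let $g$ equal $0$ for $|z|\le1/a$ and $1$ for $|z|\ge2/a$, and let it be linear in $|z|$ in between. For $0\le\theta\le a$, we have $d\pi_\theta/d\pi_0=e^{\theta z}/\mathbb E_0e^{\theta z}$. Jensen's inequality gives $\mathbb E_0e^{\theta z}\ge e^{-a/\sqrt G}\ge1/2$. By Chebyshev's inequality,
$$\pi_\theta(1/a<|z|<2/a)\le2e^2a^2/G .$$
Consequently,
$$\mathbb E_\theta g\,(1-\mathbb E_\theta g)=\mathrm{Var}_\theta\,g+\mathbb E_\theta[g(1-g)]\le\Big(\tau a^2+\frac14\Big)\frac{2e^2a^2}G<\frac14 .$$
Since $\mathbb E_0g\le a^2/G<1/2$, continuity in $\theta$ gives $\mathbb E_ag<1/2$. Hence $\pi_a(|z|<2/a)\ge1/2$, and $r_{F_1}(a)\ge\frac12(a-2/a)^2\ge a^2/8$. ∎

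## References

[1] P. Di Lorenzo and A. H. Sayed, "Sparse distributed learning based on diffusion adaptation," *IEEE Trans. Signal Process.*, vol. 61, 2013; arXiv:1206.3099.

[2] F. S. Cattivelli and A. H. Sayed, "Diffusion LMS strategies for distributed estimation," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[3] Y. Chen, Y. Gu, and A. O. Hero, "Regularized least-mean-square algorithms," arXiv:1012.5066, 2010.

[4] Y. Liu, C. Li, and Z. Zhang, "Diffusion sparse least-mean squares over networks," *IEEE Trans. Signal Process.*, vol. 60, 2012.

[5] G. Su, J. Jin, Y. Gu, and J. Wang, "Performance analysis of $l_0$ norm constraint least mean square algorithm," *IEEE Trans. Signal Process.*, vol. 60, 2012.

[6] J. Chen, C. Richard, Y. Song, and D. Brie, "Transient performance analysis of zero-attracting LMS," arXiv:1608.07046, 2016.

[7] D. Jin, J. Chen, C. Richard, and J. Chen, "Model-driven online parameter adjustment for zero-attracting LMS," *Signal Process.*, vol. 152, 2018.

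[8] B. Ying and A. H. Sayed, "Performance limits of stochastic sub-gradient learning, Part II: Multi-agent case," arXiv:1704.06025, 2017.

[9] S. Vlaski, L. Vandenberghe, and A. H. Sayed, "Regularized diffusion adaptation via conjugate smoothing," arXiv:1909.09417, 2019.

[10] P. J. Bickel, "Minimax estimation of the mean of a normal distribution subject to doing well at a point," in *Recent Advances in Statistics*. Academic Press, 1983.

[11] L. D. Brown and M. G. Low, "A constrained risk inequality with applications to nonparametric functional estimation," *Ann. Statist.*, vol. 24, 1996.

[12] C. M. Stein, "Estimation of the mean of a multivariate normal distribution," *Ann. Statist.*, vol. 9, 1981.

[13] I. Castillo, J. Schmidt-Hieber, and A. van der Vaart, "Bayesian linear regression with sparse priors," *Ann. Statist.*, vol. 43, 2015.

[14] M. Celentano and A. Montanari, "Fundamental barriers to high-dimensional regression with convex penalties," *Ann. Statist.*, vol. 50, 2022.

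[15] B. Tan, A. Yang, and C. Rush, "Spectral dependence of convex regularization: Fundamental limits under right-rotationally invariant designs," arXiv:2608.07432, 2026.

[16] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.*, vol. 23, 2013.

[17] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[18] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*. Wiley, 1986.

[19] S. P. Meyn and R. L. Tweedie, "Stability of Markovian processes III: Foster–Lyapunov criteria for continuous-time processes," *Adv. Appl. Probab.*, vol. 25, 1993.

[20] M. Reed and B. Simon, *Methods of Modern Mathematical Physics*, vols. II and IV. Academic Press, 1975 and 1978.

[21] F.-Y. Wang, "Logarithmic Sobolev inequalities on noncompact Riemannian manifolds," *Probab. Theory Related Fields*, vol. 109, 1997.
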